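# Incremental Secret Key Agreement with Several Small Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common randomness given to one subset of users raises the multiterminal secrecy capacity only if the subset contains a critical edge, which may consist of all the users. We ask when independent keys given to several small subsets can raise it instead. For finite sources without helpers or wiretapper's side information, we show that the coarsest partitions attaining the multivariate mutual information are always described by a tree. The tree is computable in strongly polynomial time from the entropy function, and it gives the exact number of keys needed for any bound on the group size. If the capacity is positive and the source has full support or is a pairwise independent network, then pairing up all the users at random (their number being even) raises the capacity with probability at least 8/15.

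## I. Introduction

In the secret key agreement model of Csiszár and Narayan [1], each user $i$ in a finite set $V$, $|V|\ge2$, observes one component $\mathsf Z_i$ of a memoryless source. The users talk in public to obtain a common key that is hidden from anyone who hears the discussion. We assume throughout that the alphabets are finite, every user needs the key, and the wiretapper has no side information. The secrecy capacity then equals the *multivariate mutual information* [2], [3]

$$
I(\mathsf Z_V)=\min_{\mathcal P\in\Pi'(V)}\frac{D_{\mathcal P}}{|\mathcal P|-1},\qquad D_{\mathcal P}:=\sum_{C\in\mathcal P}H(\mathsf Z_C)-H(\mathsf Z_V), \tag{1.1}
$$

where $\Pi'(V)$ is the set of partitions of $V$ with at least two blocks.

Chan, Al-Bashabsheh and Zhou [4] (see also [5]) asked which subset of users should be given extra common randomness in order to raise (1.1). They called the minimal such subsets *critical edges* and proved that all of them have the same size. That size can be $|V|$, in which case supplying the increment is itself a key agreement among all the users. It is therefore natural to ask: *can several small keys, each useless alone, raise the capacity together, and how many are needed?*

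The answer depends on the coarsest partitions attaining (1.1). Our main result is that these partitions always fit into one tree. From the tree we derive the exact number of keys. We find that a critical edge can be cut into groups of any prescribed sizes of at least two, unless the source has a special Gács–Körner structure. We also bound the chance that a random choice of groups succeeds.

The closest earlier work concerns cuts. The optimal partitions with *two* blocks minimize a symmetric submodular function, so their structure is covered by the cactus representation [6] and its extensions [7], [8]. That theory does not describe coarsest optimal partitions with three or more blocks, which may be the only ones present. Handling those is the new step here.

Our formula for the number of keys has the shape familiar from connectivity augmentation [9]–[11], and once the tree is available we prove it by exchange arguments of the usual kind. For connected graphical sources with integer weights and pairwise keys, the minimum number already follows from Frank and Király's theorem on partition-connectivity augmentation [12]. A related problem for sparse graphs is solved in [13]. Our formula applies to arbitrary joint distributions and arbitrary group sizes.

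## II. Motivation

Let $\mathsf X_1,\dots,\mathsf X_4$ be independent uniform bits, and consider the star

$$
\mathsf Z_0=(\mathsf X_1,\dots,\mathsf X_4),\qquad \mathsf Z_i=\mathsf X_i\quad(1\le i\le4).
$$

Its capacity is 1 bit and its only critical edge is $\{1,2,3,4\}$. No single key shared by three or fewer users is of any use. Now give one fresh bit to users 1 and 2, and another to users 3 and 4. The network becomes two triangles with a common vertex, and the capacity rises to $3/2$. The other two pairings of the leaves work equally well.

Next let $\mathsf Z_1=\dots=\mathsf Z_4$ be a single uniform bit, with no user 0. Again the capacity is 1 and the only critical edge is $\{1,2,3,4\}$. This time the same two keys achieve nothing, since $I(\mathsf Z_{\{1,2\}}\wedge\mathsf Z_{\{3,4\}})$ stays at 1. Three pairwise keys are needed.

The critical edges thus do not determine the number of keys. We will see that exactly one more parameter is required.

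## III. Problem formulation

Write $\gamma:=I(\mathsf Z_V)$, and call a partition *optimal* if it attains (1.1). There is a unique finest optimal partition $\mathcal P^*$, the *fundamental partition* [3]. Put $\ell:=|\mathcal P^*|$. An optimal partition is *coarsest* if no other optimal partition is coarser. A set *crosses* a partition if it meets at least two blocks.

**Definition 3.1.** An *allocation* is a nonempty list $\mathcal E=(S_1,\dots,S_t)$ of nonempty subsets of $V$, called *edges*. For $w\in\mathbb R_+^t$, the incremented source is

$$
\mathsf Z_i^{\mathcal E,w}:=\big(\mathsf Z_i,(\mathsf Y_j\mid i\in S_j)\big),
$$

where $\mathsf Z_V,\mathsf Y_1,\dots,\mathsf Y_t$ are independent and $H(\mathsf Y_j)=w_j$. The allocation is *effective* if $I(\mathsf Z_V^{\mathcal E,w})>\gamma$ for some $w$.

If $S_j$ meets $q$ blocks of $\mathcal P$, then $\mathsf Y_j$ adds $w_j(q-1)$ to $D_{\mathcal P}$. Hence

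$$
\mathcal E\text{ is effective}\iff\text{every coarsest optimal partition is crossed by some }S_j, \tag{3.1}
$$

and in that case every strictly positive $w$ raises the capacity.

Call a set $S$ effective if the allocation $(S)$ is. The set $V$ is always effective. The critical edges are the minimal effective sets, and we denote their common size [4, Theorem 4.3] by $m$.

**Definition 3.2.** A partition in $\Pi'(V)$ is

- *rigid* if it is a coarsest optimal partition with at least three blocks;
- *free* if all its coarsenings in $\Pi'(V)$, including itself, are optimal;
- a *hub* if it is free and no other free partition refines it.

The *hub size* $d$ is the largest number of blocks in a hub, with $d:=1$ if there is no hub.

Every optimal two-block partition is free. So the coarsest optimal partitions are exactly the rigid partitions and the two-block coarsenings of hubs.

A source is *hypergraphical* if it consists of independent variables, each observed by a subset of users, again called an edge. It is a *pairwise independent network* (PIN) if all its edges have size two.

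## IV. Main results

**Definition 4.1.** A *partition tree* is a tree with two kinds of vertices, *bags* and *nodes*, in which every link joins a bag to a node. The bags are the blocks of a partition in $\Pi'(V)$, and every node has degree at least two. Deleting a node breaks the tree into components, and the sets of users in these components form the partition *displayed* by the node.

**Theorem 4.1.** *Every source has a partition tree, called a skeleton, whose nodes display exactly the hubs and the rigid partitions, each once. In particular,*

$$
\sum_{\mathcal P\text{ a hub or rigid}}(|\mathcal P|-1)\le\ell-1. \tag{4.1}
$$

*Conversely, take any partition tree and mark some nodes of degree at least three. There is a hypergraphical source whose coarsest optimal partitions are exactly the partitions displayed by the marked nodes and the two-block coarsenings of those displayed by the other nodes.*

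*Proof.* See Appendix B. ∎

By (3.1), an allocation is effective iff it crosses every rigid node and connects the blocks of every hub. Thus at most $\ell-1$ conditions replace a possibly exponential list. Large hubs are a special phenomenon, tied to common functions in the sense of Gács and Körner.

**Proposition 4.1.** *A partition $\mathcal P$ with at least three blocks is free iff there is a random variable $\mathsf G$ with $H(\mathsf G)=\gamma$ that is a function of each $\mathsf Z_C$, $C\in\mathcal P$, and given which these are mutually independent. Consequently, when $\gamma>0$:*

- *$d\le2$ if the source has full support on the product of its alphabets;*
- *$d\le r$ if the source is hypergraphical with edges of size at most $r$.*

*Proof.* See Appendix A. ∎

We can now count the keys.

**Theorem 4.2.** *Let $k_1,\dots,k_t\ge2$ be integers. An effective allocation with $|S_j|\le k_j$ for all $j$ exists iff*

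$$
\sum_j k_j\ge m\qquad\text{and}\qquad\sum_j(k_j-1)\ge d-1. \tag{4.2}
$$

*Under the second condition, every effective set of size $\sum_jk_j$ can be partitioned into an effective allocation with $|S_j|=k_j$. In particular, for $k\ge2$, the least number of keys, each shared by at most $k$ users, that raise the capacity is*

$$
\max\left\{\left\lceil\frac mk\right\rceil,\ \left\lceil\frac{d-1}{k-1}\right\rceil\right\}.
$$

*Proof.* See Appendix C. ∎

For instance, $\lceil m/2\rceil$ pairwise keys are necessary and sufficient for every full-support source of positive capacity.

When the hubs are small, the groups can even be chosen at random. With $S=V$, the following result requires no knowledge of the source beyond the bound on $d$.

**Theorem 4.3.** *Let $S$ be an effective set of size $kt$. Divide it uniformly at random into $t$ groups of size $k$, and let $p$ be the probability that the resulting allocation is effective.*

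1. *If $d\le3$ and $k=2$, then $p\ge 8/15$. This constant is best possible, even for PINs.*
2. *If $d\le3$ and $k\ge3$, then $p\ge1-2t^{2-k}$.*
3. *Fix $d_0\ge3$ and $k=2$. The infimum of $p$ over all sources with $d\le d_0$ and all such $S$ tends to $e^{-(d_0-2)/2}$ as $t\to\infty$.*

*Proof.* See Appendix D. ∎

Finally, using few pairs costs nothing in growth rate compared with using all pairs. The proof adapts Cunningham's greedy reinforcement of graphs [14]; see [15] for hypergraphic matroids.

**Proposition 4.2.** *If all edges of $\mathcal E$ are pairs, then for every $\epsilon\ge0$,*

$$
\max_{w:\ \sum_jw_j\le\epsilon}I(\mathsf Z_V^{\mathcal E,w})=\min_{\mathcal P\in\Pi'(V)}\frac{D_{\mathcal P}+\epsilon\,\chi_{\{\text{some }S_j\text{ crosses }\mathcal P\}}}{|\mathcal P|-1}, \tag{4.3}
$$

*where $\chi$ is the indicator function. If $\mathcal E$ is effective, this equals $\gamma+\epsilon/(\ell-1)$ for all sufficiently small $\epsilon$.*

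*Proof.* See Appendix A. ∎

The optimal division $w$ of the budget does depend on the source.

**Example 4.1.** The star of Section II has four two-block hubs around the bag $\{0\}$, so $(m,d)=(4,2)$. The common bit has one hub with four blocks, so $(m,d)=(4,4)$. Theorem 4.2 gives two and three pairwise keys, respectively.

**Example 4.2.** Take a triangle PIN with two bits on each side, and attach two leaves to each corner by edges of three bits. Then $\gamma=3$ and $\ell=9$. The skeleton has one rigid node for the triangle and six two-block hubs, so (4.1) holds with equality. The six leaves form the only critical edge. A pairing of them fails only if every leaf is paired with its sibling. Each of the other 14 pairings attains the growth rate $1/8$.

## V. Computing the skeleton

Given an entropy oracle, a skeleton can be found in strongly polynomial time by submodular function minimization [16]. The values $\gamma$ and $\mathcal P^*$ can be computed in this way [3], [4].

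Call a set *tight* if it is $V$ or a block of an optimal partition. The smallest tight set containing a given nonempty set is found by minimizing the function $g$ of Appendix A. To *merge* two blocks of an optimal partition, find the smallest tight set containing both and unite all the blocks that meet it. The result is the finest coarsening that joins the two blocks and is either optimal or $\{V\}$. An optimal partition is thus coarsest iff every merge gives $\{V\}$.

*Rigid partitions.* For each pair $u,v$ separated by $\mathcal P^*$, start from $\mathcal P^*$ and perform merges that keep $u$ and $v$ apart until none remains. Retain the result if it is rigid.

This finds every rigid $\mathcal P$. By Lemma B.1 there is a smallest tight set crossing $\mathcal P$. Choose $u,v$ in this set from different blocks of $\mathcal P$. An optimal partition separating $u$ and $v$ has no block crossing $\mathcal P$, so it refines $\mathcal P$. If it is strictly finer, a further merge inside a block of $\mathcal P$ is possible. The procedure therefore ends at $\mathcal P$.

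*Hubs.* For each pair $u,v$, consider the minimizers of the submodular function $I(\mathsf Z_B\wedge\mathsf Z_{V\setminus B})$ subject to $u\in B$ and $v\notin B$. Put two users in one block if no minimizer separates them, which takes two further minimizations to test. Retain the resulting partition if it is free, using (T3) of Appendix A.

This finds every hub $\mathcal P$. Take $u,v$ from different bags adjacent to $\mathcal P$. No other node separates them, so the minimizers are exactly the unions of blocks of $\mathcal P$ that contain $u$ and avoid $v$. The procedure returns $\mathcal P$. The hubs are therefore the retained partitions that no other retained partition refines.

The insertion procedure in Appendix B assembles the tree. The exchanges in Appendix C then produce an allocation with the fewest keys.

## VI. Conclusion

Without helpers or wiretapper's side information, whether a collection of new keys raises the secrecy capacity is decided by a tree. The number of keys needed depends only on the size of a critical edge and the size of the largest hub. When $d\le3$, a random pairing of an effective set succeeds more often than not.

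We have not determined the best growth rate attainable with a given number of keys shared by three or more users. It would also be useful to allow pair-dependent costs, which for tree PINs gives the weighted tree augmentation problem, and to learn how much of the structure survives with helpers.

## Appendix A. Proofs of basic properties

We use the following theorem of Narayanan [17].

**(N)** For every source and every real $\lambda$, the partitions of $V$, including $\{V\}$, that minimize $D_{\mathcal P}-\lambda(|\mathcal P|-1)$ are closed under finest common coarsening and coarsest common refinement.

We also recall the argument of [4, Proposition B.1]. For a nonempty union $C$ of blocks of $\mathcal P^*$, put

$$
g(C):=H(\mathsf Z_C)-\gamma-\sum_{C^*\in\mathcal P^*:\,C^*\subseteq C}\big(H(\mathsf Z_{C^*})-\gamma\big).
$$

Every coarsening $\mathcal P$ of $\mathcal P^*$ satisfies $D_{\mathcal P}-\gamma(|\mathcal P|-1)=\sum_{C\in\mathcal P}g(C)$, and $g$ vanishes on the blocks of $\mathcal P^*$. Hence $g\ge0$, and its zeros are the tight sets. Together with submodularity, this gives:

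**(T1)** If two tight sets intersect, their union and intersection are tight.

**(T2)** A partition in $\Pi'(V)$ is optimal iff all its blocks are tight.

Every nonempty proper union of blocks is an intersection of complements of blocks. So we also have:

**(T3)** A partition in $\Pi'(V)$ is free iff the complement of each block is tight.

*Proof of Proposition 4.1.* If $\mathsf G$ exists, then $I(\mathsf Z_C\wedge\mathsf Z_{V\setminus C})=H(\mathsf G)=\gamma$ for every block $C$, and (T3) applies.

Conversely, let $\mathcal P$ be free and let $B$ be a nonempty union of its blocks. Comparing $\mathcal P$ with the partition in which those blocks are united gives

$$
H(\mathsf Z_B)-\gamma=\sum_{C\in\mathcal P:\,C\subseteq B}\big(H(\mathsf Z_C)-\gamma\big). \tag{A.1}
$$

Any two disjoint nonempty unions of blocks therefore have mutual information $\gamma$. It follows that, for any three distinct blocks,

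$$
I(\mathsf Z_C\wedge\mathsf Z_{C'}\mid\mathsf Z_{C''})=0. \tag{A.2}
$$

Fix blocks $C_1,C_2$, and let $\mathsf G$ be the maximal common function of $\mathsf Z_{C_1}$ and $\mathsf Z_{C_2}$. For any other block $C$, both $\mathsf Z_C-\mathsf Z_{C_1}-\mathsf Z_{C_2}$ and $\mathsf Z_C-\mathsf Z_{C_2}-\mathsf Z_{C_1}$ are Markov chains. By the double Markov lemma [18, Problem 16.25], so is $\mathsf Z_C-\mathsf G-\mathsf Z_{C_1\cup C_2}$. Thus

$$
\gamma=I(\mathsf Z_C\wedge\mathsf G)\le H(\mathsf G)\le I(\mathsf Z_{C_1}\wedge\mathsf Z_{C_2})=\gamma .
$$

So $H(\mathsf G)=\gamma$, and $\mathsf G$ is a function of every $\mathsf Z_C$. Equation (A.1) with $B=V$ is then the required conditional independence.

Now suppose $\gamma>0$ and a free partition has at least three blocks. Full support would make $\mathsf G$ constant, which is impossible. In a hypergraphical source, some edge of positive entropy meets $C_1$ and $C_2$. By (A.2) it meets every other block, so there are at most $r$ blocks. Since $\gamma>0$ forces $r\ge2$, the bound also holds when $d\le 2$. ∎

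*Proof of Proposition 4.2.* Let $\lambda$ be the right side of (4.3). It is clearly an upper bound. To attain it, define for all partitions, including $\{V\}$,

$$
\delta_j(\mathcal P):=\lambda(|\mathcal P|-1)-D_{\mathcal P}-\sum_{i\le j}w_i\,\chi_{\{S_i\text{ crosses }\mathcal P\}},\qquad \mu_j:=\max_{\mathcal P}\delta_j(\mathcal P)\ge0,
$$

where the weights are chosen in turn as

$$
w_j:=\mu_{j-1}-\max\{\delta_{j-1}(\mathcal P)\mid S_j\text{ does not cross }\mathcal P\}\ge0 .
$$

Then $\mu_j=\mu_{j-1}-w_j$. Every maximizer of $\delta_{j-1}$ maximizes $\delta_j$, and some maximizer of $\delta_j$ is not crossed by $S_j$.

Apply (N) to the incremented source and take the finest common coarsening of these maximizers. It maximizes $\delta_t$ and is crossed by no edge. By the choice of $\lambda$, we get $\mu_t=0$. Hence the new capacity is at least $\lambda$, while $\sum_jw_j=\mu_0\le\epsilon$.

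For small $\epsilon$, only optimal partitions can attain the minimum in (4.3). If all of them are crossed, it is attained by the one with the most blocks, namely $\mathcal P^*$. ∎

## Appendix B. Proof of Theorem 4.1

The proof rests on two lemmas, which we prove after the theorem.

**Lemma B.1.** *Let $\mathcal P$ be rigid. (a) A tight set that crosses $\mathcal P$ meets every block. (b) If two tight sets cross $\mathcal P$, so does their intersection.*

**Lemma B.2.** *If $\mathcal P\ne\mathcal Q$ are each rigid or a hub, then $B\cup C=V$ for some $B\in\mathcal P$ and $C\in\mathcal Q$.*

The property in Lemma B.2 is called strong compatibility in phylogenetics, where it is known to give a tree [19]. We include a construction because we also need the bags to be nonempty.

*Proof of Theorem 4.1.* We identify each node with the partition it displays, and temporarily allow empty bags. Start with the single bag $V$ and insert the hubs and rigid partitions one at a time.

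To insert $\mathcal P$, use Lemma B.2 to choose, for each existing node $\mathcal Q$, a block $C_{\mathcal Q}$ whose complement lies in a block of $\mathcal P$. Orient the link from $\mathcal Q$ towards $C_{\mathcal Q}$ outwards, and all other links at $\mathcal Q$ inwards. The oriented tree has a sink, which must be a bag $A$. For each neighbor $\mathcal Q$ of $A$, the branch at $A$ through $\mathcal Q$ has user set $V\setminus C_{\mathcal Q}$.

Replace $A$ by a new node adjacent to the bags $A\cap B$, $B\in\mathcal P$. Reattach each neighbor $\mathcal Q$ to the bag $A\cap B$ for which $B\supseteq V\setminus C_{\mathcal Q}$. The new node displays $\mathcal P$, and the old nodes display the same partitions as before.

Suppose the final tree has an empty bag, with neighbors $\mathcal Q_1,\dots,\mathcal Q_s$. Let $U_i$ be the user set of the branch through $\mathcal Q_i$. Since $V\setminus U_i$ is a block of $\mathcal Q_i$, we have $s\ge2$, and $\{U_1,\dots,U_s\}$ is free by (T3). It is therefore a coarsening of some hub, lying in the first branch, say. One block of that hub contains $V\setminus U_1$, which forces $s=2$.

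Now $\mathcal Q_1$ and $\mathcal Q_2$ both have the optimal two-block coarsening $\{U_1,U_2\}$, so both are hubs. By (T3), the blocks of $\mathcal Q_1$ inside $U_1$ and those of $\mathcal Q_2$ inside $U_2$ form a free partition refining both. Hence $\mathcal Q_1=\mathcal Q_2$, a contradiction.

So all bags are nonempty. Counting links shows that their number is $1+\sum(|\mathcal P|-1)$, summed over the nodes. Users in different bags are separated by an optimal partition, hence by $\mathcal P^*$. This proves (4.1).

For the converse, choose a representative user in each bag, and replace each node by the set of representatives of its adjacent bags. These sets and the bags form a connected hypergraph on $V$ whose incidence graph is a tree. Assign independent common randomness as in the table, which also gives the contribution to $D_{\mathcal P}$ of a set that $\mathcal P$ cuts into $q$ parts.

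| Set | Common randomness | Contribution | Equals $q-1$ iff |
|---|---|---|---|
| bag | 2 bits for the set | $2(q-1)$ | $q=1$ |
| unmarked | 1 bit for the set | $q-1$ | always |
| marked, of size $s$ | entropy $2/s$ for each pair | at least $(q-1)(2s-q)/s$ | $q\in\{1,s\}$ |

The last row holds because at least $\binom s2-\binom{s-q+1}2$ pairs are separated. Every contribution is at least $q-1$.

Replacing each set by its parts leaves $1+\sum(q-1)$ connected components, each inside a block of $\mathcal P$. Thus $D_{\mathcal P}\ge|\mathcal P|-1$. Equality holds exactly for the partitions into components obtained by cutting no bag, cutting unmarked sets arbitrarily, and cutting each marked set completely or not at all. The coarsest nontrivial ones cut either a single marked set, or a single unmarked set into two parts. ∎

*Proof of Lemma B.1.* (a) The union of the blocks that meet the tight set is tight by (T1). If it were not $V$, uniting those blocks would give a coarser optimal partition by (T2).

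(b) Let $X,X'$ be the two sets. Let $B$ be any block, and let $B_1,B_2$ be two other blocks. By (a) and (T1), both $X\cup B_1\cup B_2$ and $X'\cup B_1\cup B_2$ are tight. So is their intersection $(X\cap X')\cup B_1\cup B_2$. This set crosses $\mathcal P$ and therefore meets $B$. Hence $X\cap X'$ meets every block. ∎

*Proof of Lemma B.2.* Suppose first that both partitions are hubs and that no such blocks exist. For all $B\in\mathcal P$ and $C\in\mathcal Q$, the tight sets $V\setminus B$ and $V\setminus C$ then intersect, so $V\setminus(B\cap C)$ is tight. By (T3), the coarsest common refinement is free. It must equal both $\mathcal P$ and $\mathcal Q$, a contradiction.

Otherwise we may assume that $\mathcal P$ is rigid. Then $\mathcal Q$ does not refine $\mathcal P$: a rigid $\mathcal Q$ is coarsest, and a hub $\mathcal Q$ would make $\mathcal P$ free. So some $C\in\mathcal Q$ crosses $\mathcal P$. By Lemma B.1(b), every tight set disjoint from $C$ lies within a block of $\mathcal P$.

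If $\mathcal Q$ is a hub, apply this to $V\setminus C$. If $\mathcal Q$ is rigid, apply it to the other blocks of $\mathcal Q$, and let $B\in\mathcal P$ contain one of them. By Lemma B.1(a), $C$ meets $B$, so $B\cup C$ is tight. This set crosses $\mathcal Q$, and hence meets every block of $\mathcal Q$. Every block other than $C$ therefore meets $B$ and so lies inside $B$. Thus $B\cup C=V$. ∎

## Appendix C. Proof of Theorem 4.2

*Necessity.* The union of an effective allocation is an effective set, which gives the first inequality. The edges must connect the $d$ blocks of a largest hub, and edge $j$ lowers the number of components by at most $k_j-1$. This gives the second.

*Sufficiency.* Let $N:=\sum_jk_j$, and let $S$ be an effective set with $|S|\le N$. Place $N$ tokens on the users of $S$, at least one on each. It suffices to divide the tokens into groups of sizes $k_j$ whose user sets form an effective allocation. The case $t=1$ is immediate, so assume $t\ge2$.

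Attach each token as a leaf to its user's bag in the skeleton. Choose a centroid $c$, that is, a vertex whose deletion leaves at most $N/2$ tokens in each component. As $N\ge4$, it is not a token. Color the tokens by component. Every block of a hub holds a token, because $S$ crosses all the two-block coarsenings of the hub.

First we make every group *mixed*, meaning that it has at least two colors. Suppose a group has only one color. The other $t-1$ groups hold at least $N/2\ge t$ tokens of other colors, so one of them holds two. Swapping one of these with a token of the first group makes both groups mixed. Repeat until all groups are mixed.

Next, if $c$ is a hub, we make the groups connect its blocks, which are the colors. Form the bipartite multigraph on colors and groups with one link per token. By (4.2) it has at most $d+t\le N+1$ vertices. It has $N$ links, so if it is disconnected it contains a cycle, possibly of length two. Swap the groups of a token $x$ on that cycle and a token $y$ in another component. The first component stays connected without $x$, and the two new links attach both ends of the old link $y$ to it. So the two components merge. Both groups remain mixed, since each receives a color new to it. Repeat until the multigraph is connected.

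It remains to check the nodes. If $c$ is a hub, its blocks are connected. If $c$ is rigid, any mixed group crosses it. For any other node $\mathcal P$, let $C_0$ be the block in the direction of $c$. All tokens outside $C_0$ have the same color, so each is grouped with a token in $C_0$. If $\mathcal P$ is a hub, this joins every block to $C_0$. If $\mathcal P$ is rigid, some token lies outside $C_0$ because $S$ crosses $\mathcal P$, and its group crosses $\mathcal P$. ∎

## Appendix D. Proof of Theorem 4.3

Each link of the skeleton splits $S$ in two. Let $\mathcal L$ be the set of distinct splits with both sides nonempty. These splits are *compatible*: any two have a pair of disjoint sides. If $d\le3$, every two-block coarsening of a hub comes from a link. In that case, a grouping that crosses every split in $\mathcal L$ is effective.

*Part 1.* Splits with odd sides are crossed by every pairing. Let $M_0$ be a pairing of $S$ with least total distance in the skeleton. No link lies on two of its paths, since re-pairing the four ends would reduce the total. By parity, $M_0$ crosses no even split of $\mathcal L$. The even splits are therefore compatible splits of the $t$ pairs of $M_0$. For $t\ge3$, at most $t-3$ of them have two or more pairs on each side, as these correspond to internal edges of a tree with $t$ leaves and no vertex of degree two.

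Let $a_j$ count the pairings of $2j$ points that share no pair with a given pairing. Choose the partner of one point, and distinguish whether the two points left without their old partners are paired together. This gives

$$
a_j=2(j-1)(a_{j-1}+a_{j-2}),\qquad (a_0,\dots,a_5)=(1,0,2,8,60,544).
$$

For $j\ge2$ the recurrence yields $2j\le a_{j+1}/a_j\le2j+2$. These ratios are nondecreasing, so $a_ja_{t-j}\le a_2a_{t-2}=2a_{t-2}$ for $2\le j\le t-2$.

A pairing that shares no pair with $M_0$ crosses every split having a single pair on one side. Exactly $a_ja_{t-j}$ such pairings miss a given split with $j$ pairs on one side. Hence $p\ge2/3$ for $t=2$ and $p\ge8/15$ for $t=3$, while $p=1$ for $t=1$. For $t\ge4$,

$$
p\ \ge\ \frac{a_t-2(t-3)a_{t-2}}{(2t-1)!!}=\frac{2(t-1)a_{t-1}+4a_{t-2}}{(2t-1)!!}. \tag{D.1}
$$

This is $56/105=8/15$ for $t=4$ and $512/945>8/15$ for $t=5$.

For larger $t$, note that $a_j\ge\frac47(2j-1)!!$ for $j=4,5$. The same holds for all $j\ge4$ by induction, because $(2j-2)^2\ge(2j-1)(2j-3)$. For $t\ge6$, (D.1) then gives

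$$
p\ \ge\ \frac47\left(1-\frac{2t-7}{(2t-1)(2t-3)}\right)\ \ge\ \frac47\cdot\frac{14}{15}=\frac8{15},
$$

where the second inequality follows from $4t^2-38t+108>0$.

For sharpness, take the tree PIN with one bit per edge in which a center has three neighbors, each carrying two leaves. Let $S$ be the six leaves. A pairing that joins two siblings misses the optimal cut between their parent and the center. Only $a_3=8$ of the 15 pairings avoid this.

*Part 2.* A split can be missed only if its smaller side has size $kj$ with $1\le j\le t/2$. It is then missed with probability $\binom tj/\binom{kt}{kj}\le\binom tj^{1-k}$. By compatibility, smaller sides of equal size are disjoint, so there are at most $t/j$ such splits. Therefore

$$
1-p\le\sum_{1\le j\le t/2}\frac tj\binom tj^{1-k}\le t^{2-k}\sum_{1\le j\le t/2}\binom{t-1}{j-1}^{-1}\le2t^{2-k}.
$$

*Part 3.* Put $N:=2t>d_0$. Attach the users of $S$ as leaves to their bags, keep the subtree spanning these leaves, and suppress vertices of degree two. The resulting tree has fewer than $2N$ links and fewer than $N$ internal vertices. Every hub with at least three blocks survives with its degree.

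A pairing is effective if it crosses the splits given by these links and by the two-block coarsenings of hubs. For fixed $d_0$ there are $O(N)$ such splits. A split with sides of sizes $2j$ and $N-2j$, both at least four, is missed with probability

$$
\frac{(2j-1)!!\,(N-2j-1)!!}{(N-1)!!}\le\frac3{(N-1)(N-3)}.
$$

Together these splits contribute $O(1/N)$.

Each remaining even split has a side consisting of two leaves with a common neighbor of degree at most $d_0$. These pairs form a graph on $S$ of maximum degree at most $d_0-2$, with $b\le N(d_0-2)/2$ edges. The number of its edges in the random pairing has $r$th factorial moment

$$
\frac{b^r+O(N^{r-1})}{(N-1)(N-3)\cdots(N-2r+1)}=(b/N)^r+O(1/N)
$$

for each fixed $r$. By the Bonferroni inequalities, the pairing avoids the graph with probability $e^{-b/N}+o(1)$, uniformly over such graphs. Hence $p\ge e^{-(d_0-2)/2}-o(1)$.

For the matching upper bound, take $S=V$ with $N$ users. Divide all users except one into groups of size $d_0-1$, with at most one smaller group. Let each group share an independent bit with the remaining user. Then $\gamma=1$, and $d\le d_0$ by Proposition 4.1. Any two users in one group form one side of an optimal two-block partition, so a pairing that joins them fails. These pairs satisfy $b/N\to(d_0-2)/2$, and the same estimate gives $p\le e^{-(d_0-2)/2}+o(1)$. ∎
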